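\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Subspace Clustering and Recovery from Missing and Corrupted Data with One Convex Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
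\maketitle

\begin{abstract}
Points on a union of $d$-dimensional subspaces of $\real^n$ are observed with some entries missing and others replaced by errors of arbitrary size, at unknown locations. If the clusters were known, each could be repaired by convex optimization. When they are not, the data matrix can have full rank, and the usual formulations of joint clustering and repair are nonconvex. We give one semidefinite program that returns both the exact clusters and the exact data. It succeeds under a deterministic condition that compares the coherence between clusters with the connectivity inside them. For random data, and up to logarithmic factors, it allows $d$ proportional to $n$, needs only $d$ points per subspace, and corrects any fixed fraction below $1/2$ of randomly placed errors. The number of subspaces enters only through the logarithms. With $\kappa d$ points per subspace, observing a fraction $\widetilde O(\sqrt{d/n}+1/\kappa)$ of the entries is enough. This rate is sharp for the program in the high-rank regime, and for $\kappa\le\sqrt{n/d}$ it matches the lower bound for an oracle that knows the clusters. All of the guarantees survive an adversary who reveals further entries after seeing the data.
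\end{abstract}

\section{Introduction}

Images of several faces, trajectories of several moving objects and distances in a network are often modeled as points on a \emph{union of low-dimensional subspaces} \cite{EV13,EBN11}. Store the points as the columns of $Y\in\real^{n\times N}$. In practice one sees $X=Y+Z$, perhaps only on a set $\Omega$ of entries, and $Z$ contains errors whose locations and sizes are unknown. The task is to group the columns by subspace and to recover $Y$.

The best understood approach is sparse subspace clustering (SSC) \cite{EV13,SC12}, which rests on the identity $Y=YC$ for a sparse matrix $C$ with zero diagonal. Its robust versions solve
\begin{equation}\label{eq:ssc}
\min_{\diag(C)=0}\ \|C\|_1+\frac{\lambda}{2}\|X-XC\|_F^2
\qquad\text{or}\qquad
\min_{\diag(C)=0}\ \|C\|_1+\lambda\|X-XC\|_1 .
\end{equation}
Charles, Jalali and Willett \cite{CJW17} proved that the first program makes no false connections on random data with about $n/d$ missing entries per column, even when it is not told where they are. They proposed the second program for sparse $Z$, on the ground that $X-XC=Z(I-C)$ makes the residual a proxy for the error. They withdrew their analysis of it, and the case of gross errors was left open.

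For gross errors the proxy is the obstacle. We show in Proposition~\ref{prop:ssc} that one bad entry per column can defeat both programs in \eqref{eq:ssc}. One would prefer to penalize the error itself, but the constraint $X-Z=(X-Z)C$ is bilinear. In this paper we penalize the error itself and keep convexity, by solving
\begin{equation}\label{eq:ccp}
\begin{aligned}
\min_{A,W,P,G}\quad &\frac12\tr P+\frac12\tr G+\sum_{j,k=1}^N\left(\frac{\alpha\,G_{jk}^2}{4W_{jk}}+\frac{\tau^2W_{jk}}{4\alpha}\right)+\lambda\sum_{(i,j)\in\Omega}|X_{ij}-A_{ij}|\\
\text{subject to}\quad &\begin{pmatrix}P&A\\A^T&G\end{pmatrix}\succeq0,\qquad W\succeq0,\qquad W_{jk}\ge0,\qquad W_{jj}=1 .
\end{aligned}
\end{equation}
Here $A\in\real^{n\times N}$ estimates $Y$, and $W_{jk}$ estimates whether columns $j$ and $k$ share a subspace. The parameters $\alpha,\tau,\lambda$ are positive. We read $0/0$ as $0$, and $g^2/0$ as $+\infty$ for $g\neq0$. We call \eqref{eq:ccp} \emph{clustered component pursuit} (CCP).

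\subsection{Summary of Main Results}

If $W$ is fixed to the indicator matrix of a partition, then \eqref{eq:ccp} splits into one low-rank recovery problem for each part. We prove that letting $W$ range over a convex set loses nothing. The program finds the true partition, and with it the answer of an oracle who was given that partition. Informal statements follow.

\begin{theorem}[deterministic guarantee, informal]
Suppose the oracle recovers every cluster. If its dual certificates for different clusters have coherence $\mu$, and $\mu$ is smaller than the connectivity $r$ of the clusters, then CCP returns the true clusters and the true matrix $Y$ for every $\tau\in(\mu,r)$.
\end{theorem}

\begin{theorem}[missing and corrupted data, informal]
Draw $L$ random $d$-dimensional subspaces of $\real^n$ and $\kappa d$ random points on each. Observe each entry with probability $s$. Corrupt each observed entry with probability $\rho<1/2$, by an error of arbitrary size whose sign is fixed in advance. If
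\[
s(1-2\rho)^2\ \gtrsim\ \sqrt{\frac{d\log^3(nN)}{n}}+\frac{\log^2(nN)}{\kappa},
\]
then with high probability CCP returns the true clusters and the true matrix $Y$. For errors with random signs, any $\rho<1$ is allowed, with $1-\rho$ in place of $1-2\rho$.
\end{theorem}

The second theorem puts no bound on the total rank. When $\kappa\le\sqrt{n/d}$ and $\rho$ is fixed, it uses $O(Ldn\log^2(nN))$ entries in all, while the subspaces alone have $Ld(n-d)$ parameters. In this range, not knowing the clusters and not knowing the locations of the errors together cost at most a logarithmic factor.

\subsection{Comparison to Other Work}

\paragraph{Clustering Incomplete Data.}
The analyses of SSC in \cite{WX16,CJW17,TV18} rule out false connections, the last two with about $n/d$ missing entries per column. That property does not by itself give correct clusters, since a cluster may be disconnected \cite{NH11,WWS16}. Heckel and B\"olcskei \cite{HB15} analyze thresholded inner products with $n/\mathrm{polylog}$ missing entries per column. None of these guarantees recovers the entries or covers unbounded errors.

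With purely random sampling, thresholding followed by completion of each cluster might be made to work at rates like ours. Such a method can be misled by additional correct data, however: revealing the entries on which two unrelated points agree in sign inflates their inner product. Additional correct data never hurts our guarantee.

\paragraph{High-rank Matrix Completion.}
Eriksson, Balzano and Nowak \cite{EBN11} complete a union of subspaces from $O(d\log^2n)$ entries per column. This is fewer per column than we need, but their number of columns is exponential in $d$ and they allow no errors. Identifiability is studied in \cite{PN16}, without an efficient algorithm. Polynomial lifts \cite{OPB21} reduce the problem to a low-rank one. The lifted points of a generic cluster are linearly independent until there are more than $d(d+1)/2$ of them, so these methods do not reach $\widetilde O(d)$ points per subspace. Joint formulations of clustering and repair include \cite{VF14,Elh16,LJP26}. We know of no earlier proof that a convex program solves both problems exactly for full-rank data.

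\paragraph{Other Convex Programs.}
Nuclear norm minimization \cite{CR09} and principal component pursuit \cite{CLMW11,CSPW11,CJSC13,Li13} need the rank of the whole matrix to be small. The closest regularizer to ours is that of Bach, Mairal and Ponce \cite{BMP08}, who add an $\ell_1$ penalty on $G$ to the semidefinite form of the nuclear norm, for dictionary learning. See also \cite{ROV14,JFX17}. If the entries of $W$ in \eqref{eq:ccp} were free nonnegative numbers, minimizing over them would give that penalty. We tie them together with the constraints of the correlation clustering relaxation \cite{CGW05}. This makes the penalty smooth inside a cluster and keeps it nonsmooth between clusters, which is what our proof uses.

Our certificates are built with the golfing scheme of Gross \cite{Gro11}. The reduction of fixed signs to random signs follows \cite{CLMW11}, and the averaging over two sign patterns is due to Li \cite{Li13}. The helpful adversary comes from semirandom graph models \cite{FK01}.

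\section{Problem Setup}

The columns of $Y$ are partitioned into clusters $I_1,\dots,I_L$ of sizes $N_\ell\ge2$, and the columns in $I_\ell$ span a nonzero subspace $S_\ell$. We write $j\sim k$ if $j$ and $k$ lie in the same cluster. Let $W^\star_{jk}=1$ if $j\sim k$, and $W^\star_{jk}=0$ otherwise. We observe $X=Y+Z$ on $\Omega$ and set $X=0$ elsewhere.

\begin{algorithm}[H]
\textbf{Input:} the entries of $X$ on $\Omega$, and $\alpha,\tau,\lambda>0$.\\
1. Solve \eqref{eq:ccp}.\\
2. Join $j$ and $k$ by an edge whenever $W_{jk}>1/2$.\\
\textbf{Output:} the connected components and the matrix $A$.
\caption{CCP}
\end{algorithm}

Each term $G_{jk}^2/W_{jk}$ can be expressed with a $2\times2$ semidefinite constraint. So \eqref{eq:ccp} is a semidefinite program with $O((n+N)^2)$ variables. Its objective has compact sublevel sets, so a minimizer exists.

\begin{defn}
The \emph{exact recovery property} holds if every minimizer of \eqref{eq:ccp} has $A=Y$ and $W=W^\star$.
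\end{defn}

\subsection{Preliminaries}

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. A superscript $(\ell)$ selects the columns in $I_\ell$, and lower case letters denote columns. The map $\mP_\Omega$ sets the entries outside $\Omega$ to zero, and $\Pi_\ell$ is the orthogonal projection onto $S_\ell$. We assume $n\ge2$ and put $\Lambda=\log(nN)$.

Let $Y^{(\ell)}=U_\ell\Sigma_\ell V_\ell^T$ be a compact singular value decomposition. Define orthogonal projections on $\real^{n\times N_\ell}$ by
\[
\mP_{T_\ell^\perp}B=(I-U_\ell U_\ell^T)B(I-V_\ell V_\ell^T),\qquad \mP_{T_\ell}B=B-\mP_{T_\ell^\perp}B,
\]
and let $T_\ell$ be the range of the second. For $\sigma>0$ let $\psi(\sigma)>1$ be the solution of $\psi^3-\psi=\alpha\sigma$. Put
\begin{equation}\label{eq:HG}
H^{(\ell)}=U_\ell\,\psi(\Sigma_\ell)\,V_\ell^T,\qquad
\Gamma_\ell=V_\ell\,\big(\psi(\Sigma_\ell)^2-I\big)\,V_\ell^T ,
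\end{equation}
and let $H\in\real^{n\times N}$ have blocks $H^{(\ell)}$.

These matrices come from the oracle's problem. When $W=W^\star$, the matrix $G$ must be block diagonal. Minimizing over $P$ and $G$ then penalizes each singular value of each block $A^{(\ell)}$ by
\begin{equation}\label{eq:phi}
\phi(\sigma)=\inf_{g>0}\ \frac{\sigma^2}{2g}+\frac g2+\frac{\alpha g^2}{4}.
\end{equation}
For $\sigma>0$ the infimum is attained at $g=\sigma/\psi(\sigma)$, and $\phi'=\psi$. Near zero, $\phi(\sigma)$ behaves like $\sigma$, as for the nuclear norm.

\subsection{Local Certificates, Coherence and Connectivity}

\begin{defn}\label{def:cert}
A matrix $Q^{(\ell)}\in\real^{n\times N_\ell}$ is a \emph{local certificate} for cluster $\ell$ if
\begin{enumerate}
\item[(a)] its entries lie in $[-\lambda,\lambda]$, vanish outside $\Omega$, and equal $\lambda\sgn(Z_{ij})$ at every $(i,j)\in\Omega$ with $Z_{ij}\ne0$;
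\item[(b)] $\mP_{T_\ell}Q^{(\ell)}=H^{(\ell)}$ and $\|Q^{(\ell)}-H^{(\ell)}\|\le1$.
\end{enumerate}
\end{defn}

These are the optimality conditions for $Y^{(\ell)}$ in the oracle's problem, and they involve one cluster only. For $Q\in\real^{n\times N}$ we define the \emph{coherence} between clusters as
\[
\mu(Q)=\max_{j\not\sim k}|\ip{q_j}{q_k}|,
\]
with $\mu(Q)=0$ if $L=1$. The \emph{connectivity} is $r=\min_\ell r_\ell$, where $r_\ell\ge0$ is given by
\begin{equation}\label{eq:r}
r_\ell^2=\min_{x\text{ nonconstant}}\ \frac{\sum_{j,k\in I_\ell}(\Gamma_\ell)_{jk}^2\,(x_j-x_k)^2}{\sum_{j,k\in I_\ell}(x_j-x_k)^2}.
\end{equation}
This is a normalized spectral gap. It vanishes only if the cluster splits into two mutually orthogonal groups of points.

\section{Main Results}

\subsection{Deterministic Model}

The first theorem, proved in Appendix~\ref{app:det}, involves no randomness.

\begin{theorem}[Deterministic criterion]\label{thm:det}
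Suppose the blocks of $Q\in\real^{n\times N}$ are local certificates and
\begin{equation}\label{eq:sep}
\mu(Q)<\tau<r.
\end{equation}
Then the exact recovery property holds. Moreover, if $X$ is replaced by $X+\Xi$ for an arbitrary matrix $\Xi$, then every minimizer satisfies
\begin{equation}\label{eq:stable}
\|W-W^\star\|_1\le\frac{8\alpha\lambda}{\gamma}\,\|\mP_\Omega\Xi\|_1,
\qquad\text{where }\ \gamma=\min\{\tau^2-\mu(Q)^2,\ r^2-\tau^2\}.
\end{equation}
\end{theorem}

Condition \eqref{eq:sep} has the form of the separation conditions in \cite{SC12,CJW17}, with a spectral gap in place of an inradius. The left inequality keeps different clusters apart, and the right one keeps each cluster in one piece.

\subsection{Missing and Corrupted Data}

We now keep $Y$ fixed and make the damage random. Call an entry \emph{missing} if it lies outside $\Omega$. An entry in $\Omega$ is \emph{correct}, \emph{high} or \emph{low} according as $Z_{ij}$ is zero, positive or negative.

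\begin{assumption}\label{as:main}
Let $0<\theta\le\beta\le1/2$. Given $Y$, the entries receive their states independently. Entry $(i,j)$ is correct, high or low with probabilities $\pi^0_{ij},\pi^+_{ij},\pi^-_{ij}$, which may depend on $Y$ and satisfy
\[
\pi^0_{ij}-|\pi^+_{ij}-\pi^-_{ij}|\ge\theta,\qquad \pi^+_{ij},\ \pi^-_{ij}\le\beta.
\]
An adversary who sees $Y$ and all the states then chooses the sizes of the errors, and may turn any entries into correct ones. We call $p=\theta^2/\beta$ the \emph{effective sampling rate}.
\end{assumption}

The first inequality says that the true value is the median of what is observed, with a margin. The assumption covers the following cases.
\begin{itemize}
\item \emph{Missing entries.} If each entry is observed with probability at least $s\le1/2$, we may take $p=s$. Because of the adversary, the pattern may be correlated and may depend on the values, as long as it contains an independent sample of rate $s$.
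\item \emph{Gross errors.} With sampling rate $s$ and error rate $\rho<1/2$, take $\beta=s/2$ and $\theta=s(1-2\rho)/2$. Then $p=s(1-2\rho)^2/2$. If both signs of error are equally likely, we may take $p=s(1-\rho)^2/2$ for any $\rho<1$.
\item \emph{Presence-only data.} Suppose entries are replaced by zeros that cannot be told from true zeros. Let $\Omega$ contain all entries. The false zeros are then gross errors, and any rate below $1/2$ is covered. If $Y$ has no zero entries, we may instead let $\Omega$ be the support of $X$ and use the first case.
\end{itemize}

Put $m=\max\{n,N_1,\dots,N_L\}$, and define the usual leverage parameter
\[
\nu=\max_\ell\Big(\max_i\|U_\ell^Te_i\|_2^2+\max_j\|V_\ell^Te_j\|_2^2\Big).
\]

\begin{theorem}[Missing and corrupted data criterion]\label{thm:fixed}
There is an absolute constant $c_1$ with the following property. Fix $Y$, $\alpha>0$ and $\eta\ge\|H\|_\infty$, and set $\lambda=64\eta/\theta$. Suppose Assumption~\ref{as:main} holds with
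\begin{equation}\label{eq:pfixed}
p\ge c_1\Big(\nu\Lambda^2+m\eta^2\Lambda+\sqrt{\Lambda/n}\Big).
\end{equation}
Then with probability at least $1-(nN)^{-2}$ there are local certificates with
\[
\mu(Q)\le\bar\mu\coloneqq\mu(H)+c_1\frac{\eta^2\sqrt{n\Lambda}}{p}.
\]
On this event the exact recovery property holds for every $\tau$ with $\bar\mu<\tau<r$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. The clusters may have different sizes and dimensions, and no distribution is assumed for the points.

\subsection{Random Model}

\begin{defn}[Random model]\label{def:rm}
The subspaces $S_1,\dots,S_L$ have dimension $d$. From the unit sphere of each we draw $\kappa d$ points, independently and uniformly.
\end{defn}

\begin{theorem}[Random model criterion]\label{thm:rand}
There are absolute constants $c_2,c_3,c_4,c_5>0$ with the following property. In the random model, suppose that for some $\nu_0\ge1$, all $i$ and all $\ell\ne\ell'$,
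\begin{equation}\label{eq:subsp}
\|\Pi_\ell e_i\|_2^2\le\nu_0\frac{d+\Lambda}{n},\qquad
\frac{\|\Pi_\ell\Pi_{\ell'}\|_F}{\sqrt d}\le\frac{c_2}{\Lambda}.
\end{equation}
Suppose also that Assumption~\ref{as:main} holds with
\begin{equation}\label{eq:prand}
p\ge c_3\nu_0\left(\sqrt{\frac{d\Lambda^3}{n}}+\frac{\Lambda^2}{\kappa}\right).
\end{equation}
Set
\[
\alpha=\frac{6}{\sqrt\kappa},\qquad \tau=\frac{1}{2\kappa\sqrt d},\qquad \lambda=\frac{c_4}{\theta}\sqrt{\frac{\nu_0\Lambda}{\kappa n}}.
\]
Then with probability at least $1-(nN)^{-1}$ the exact recovery property holds. On the same event, if every column of $X$ is further perturbed by an arbitrary vector of norm at most $\delta$, then every minimizer satisfies
\begin{equation}\label{eq:noise}
\frac{\|W-W^\star\|_1}{\|W^\star\|_1}\le c_5\frac{\delta\sqrt{\nu_0\Lambda}}{\theta}.
\end{equation}
If the subspaces are drawn independently and uniformly, the same conclusions hold without assuming \eqref{eq:subsp}, with $\nu_0$ an absolute constant.
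\end{theorem}

The proof is in Appendix~\ref{app:rand}. The second condition in \eqref{eq:subsp} is an affinity condition of the kind used for clean data in \cite{SC12}. It allows the subspaces to intersect.

\subsection{Necessity of the Sampling Condition}

Up to logarithms, neither term in \eqref{eq:prand} can be removed, even when there are no errors.

\begin{proposition}\label{prop:lower}
Let $Y$ have unit columns. Suppose each block $Y^{(\ell)}$ has $\kappa d$ columns and rank $d$, and that $Z=0$.
\begin{enumerate}
\item[(i)] Observe the entries independently with probability $s\le1/(2\kappa)$. With probability at least $1-2^{-nL}$, some $Y'\neq Y$ agrees with $Y$ on $\Omega$ and has all blocks of rank at most $d$.
\item[(ii)] Suppose the nonzero singular values of all blocks are at least $\sqrt{\kappa/2}$, and
\[
\frac{\|\mP_\Omega Y\|_F^2}{N}\le\frac16\min\left\{\sqrt{\frac dn},\ \frac{Ld}{n}\right\}.
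\]
Then for every choice of $\alpha,\tau,\lambda$, no minimizer of \eqref{eq:ccp} has $(A,W)=(Y,W^\star)$.
\end{enumerate}
\end{proposition}

Part (i) is the usual parameter count, and it applies even if the clusters are known. In part (ii), the left side has mean $s$ under sampling at rate $s$. The singular value condition holds with high probability in the random model once $\kappa$ exceeds a large multiple of $\Lambda$. So for $L\ge\sqrt{n/d}$, which includes every full-rank instance, the sampling threshold of CCP is $\sqrt{d/n}+1/\kappa$ up to logarithmic factors.

\subsection{Comparison with \cite{CJW17}}

For random subspaces, \cite{CJW17} tolerates $O(n\log\kappa/d)$ missing entries per column. For large enough $\kappa$, Theorem~\ref{thm:rand} tolerates the loss of all but $O(\sqrt{nd\Lambda^3})$ of them. It also replaces the absence of false connections by exact recovery. In return it needs more logarithmic factors in $d$ and $\kappa$, and the observed entries must contain a random sample. For errors of unbounded size, no comparable theorem can hold for the programs \eqref{eq:ssc}.

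\begin{proposition}\label{prop:ssc}
Let $Y$ have unit columns, with $L\ge2$ and $N_1=N_2\le n$, and let all entries be observed. Choose distinct rows $i_1,\dots,i_{N_1}$. For each $k$, add $7n$ to entry $i_k$ of the $k$th point of $I_1$, and add $14n$ to entry $i_k$ of the $k$th point of $I_2$. Let $C$ solve either program in \eqref{eq:ssc}, for any $\lambda>0$. Then each column of $C$ indexed by $I_1$ is zero or contains a false connection.
\end{proposition}

Such data can arise under Assumption~\ref{as:main}. If each entry is high with probability $1/4$, the high entries contain the two required matchings with probability tending to one as $N_1\to\infty$, and the adversary can correct the rest. The fragility of convex regression under corrupted covariates was observed earlier in \cite{CCM13}. Both propositions are proved in Appendix~\ref{app:lower}.

\section{Sketch of Proofs}

\subsection{Joining the Local Certificates}

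Place the local certificates side by side to form $Q$. A certificate for the nuclear norm of the whole matrix would need $Q^TQ\preceq I$, which fails badly when $Ld\gg n$. For \eqref{eq:ccp} we only need $Q^TQ\preceq I+\Gamma$, where $\Gamma$ is a further dual variable. We let $\Gamma$ equal $Q^TQ$ between clusters. The inequality then splits into $L$ conditions, one for each cluster.

The price of this choice is a term $\sum_{j,k}(\tau^2-\Gamma_{jk}^2)W_{jk}$ in the lower bound on the objective. This is a correlation clustering objective, and \eqref{eq:sep} makes $W^\star$ its only minimizer. Between clusters only the largest entry of $Q^TQ$ matters, and not its operator norm. That is why the number of subspaces enters only through a union bound.

\subsection{Incoherent Certificates from Damaged Data}

A certificate must equal $\lambda\sgn(Z_{ij})$ at each error. If the errors in two clusters tend to have the same signs, these forced values make the two certificates correlated. We cancel the bias by putting the opposite sign on a matching share of the correct entries. The median condition in Assumption~\ref{as:main} leaves a further share $\theta$ of correct entries, and we use those to enforce condition (b).

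The certificates for different clusters are then independent, and each is $H^{(\ell)}$ plus centered terms. In the random model their coherence is about $1/(\kappa p\sqrt n)$, while $r$ is about $1/(\kappa\sqrt d)$. Comparing the two gives the rate $p\approx\sqrt{d/n}$.

\section{Conclusion}

Clustering a union of subspaces, filling in its missing entries and correcting its gross errors can be done exactly by one convex program, with nearly as few points per subspace as the dimension.

Several questions remain open. Our model does not allow the locations or signs of the errors to be chosen adaptively. The lower bound $\sqrt{d/n}$ is proved for this program only. Finally, the results are theoretical: CCP is much larger than the column-by-column programs \eqref{eq:ssc}, and we have not studied fast solvers for it.

\begin{thebibliography}{CLMW11}\small
\bibitem[BMP08]{BMP08} F.~Bach, J.~Mairal and J.~Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
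\bibitem[CCM13]{CCM13} Y.~Chen, C.~Caramanis and S.~Mannor. Robust sparse regression under adversarial corruption. \emph{ICML}, 2013.
\bibitem[CGW05]{CGW05} M.~Charikar, V.~Guruswami and A.~Wirth. Clustering with qualitative information. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem[CJSC13]{CJSC13} Y.~Chen, A.~Jalali, S.~Sanghavi and C.~Caramanis. Low-rank matrix recovery from errors and erasures. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem[CJW17]{CJW17} Z.~Charles, A.~Jalali and R.~Willett. Sparse subspace clustering with missing and corrupted data. arXiv:1707.02461, 2017.
\bibitem[CLMW11]{CLMW11} E.~Cand\`es, X.~Li, Y.~Ma and J.~Wright. Robust principal component analysis? \emph{J. ACM} 58, 2011.
\bibitem[CR09]{CR09} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.
\bibitem[CSPW11]{CSPW11} V.~Chandrasekaran, S.~Sanghavi, P.~Parrilo and A.~Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 2011.
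\bibitem[EBN11]{EBN11} B.~Eriksson, L.~Balzano and R.~Nowak. High-rank matrix completion and subspace clustering with missing data. arXiv:1112.5629, 2011.
\bibitem[Elh16]{Elh16} E.~Elhamifar. High-rank matrix completion and clustering under self-expressive models. \emph{NIPS}, 2016.
\bibitem[EV13]{EV13} E.~Elhamifar and R.~Vidal. Sparse subspace clustering: algorithm, theory, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 35, 2013.
\bibitem[FK01]{FK01} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. System Sci.} 63, 2001.
\bibitem[Gro11]{Gro11} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[HB15]{HB15} R.~Heckel and H.~B\"olcskei. Robust subspace clustering via thresholding. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem[JFX17]{JFX17} A.~Jalali, M.~Fazel and L.~Xiao. Variational Gram functions: convex analysis and optimization. \emph{SIAM J. Optim.} 27, 2017.
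\bibitem[Li13]{Li13} X.~Li. Compressed sensing and matrix completion with constant proportion of corruptions. \emph{Constr. Approx.} 37, 2013.
\bibitem[LJP26]{LJP26} H.~Li, J.~Johnson and D.~Pimentel-Alarc\'on. High rank matrix completion via Grassmannian proxy fusion. arXiv:2602.02565, 2026.
\bibitem[NH11]{NH11} B.~Nasihatkon and R.~Hartley. Graph connectivity in sparse subspace clustering. \emph{CVPR}, 2011.
\bibitem[OPB+21]{OPB21} G.~Ongie, D.~Pimentel-Alarc\'on, L.~Balzano, R.~Willett and R.~Nowak. Tensor methods for nonlinear matrix completion. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem[PN16]{PN16} D.~Pimentel-Alarc\'on and R.~Nowak. The information-theoretic requirements of subspace clustering with missing data. \emph{ICML}, 2016.
\bibitem[ROV14]{ROV14} E.~Richard, G.~Obozinski and J.-P.~Vert. Tight convex relaxations for sparse matrix factorization. \emph{NIPS}, 2014.
\bibitem[SC12]{SC12} M.~Soltanolkotabi and E.~Cand\`es. A geometric analysis of subspace clustering with outliers. \emph{Ann. Statist.} 40, 2012.
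\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[TV18]{TV18} M.~Tsakiris and R.~Vidal. Theoretical analysis of sparse subspace clustering with missing entries. \emph{ICML}, 2018.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[VF14]{VF14} R.~Vidal and P.~Favaro. Low rank subspace clustering (LRSC). \emph{Pattern Recognit. Lett.} 43, 2014.
\bibitem[WWS16]{WWS16} Y.~Wang, Y.-X.~Wang and A.~Singh. Graph connectivity in noisy sparse subspace clustering. \emph{AISTATS}, 2016.
\bibitem[WX16]{WX16} Y.-X.~Wang and H.~Xu. Noisy sparse subspace clustering. \emph{J. Mach. Learn. Res.} 17, 2016.
\end{thebibliography}

\appendix

\section{Proofs for Deterministic Guarantees}\label{app:det}

Write $F$ for the objective in \eqref{eq:ccp}. Let $G^\star$ be block diagonal with blocks
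\[
\Gamma_\ell/\alpha=V_\ell\Sigma_\ell\psi(\Sigma_\ell)^{-1}V_\ell^T,
\]
and put $P^\star=HG^\star H^T$. Since $G^\star\succeq0$ and $HG^\star=Y$, the point $(Y,W^\star,P^\star,G^\star)$ is feasible. We call it the \emph{planted point} and write $F^\star$ for its objective value.

\subsection{A Decomposition of the Objective}

\begin{lemma}\label{lem:id}
Suppose the blocks of $Q$ satisfy condition (b) of Definition~\ref{def:cert}. Let $\Gamma$ be the symmetric matrix with diagonal blocks $\Gamma_\ell$ and with $\Gamma_{jk}=\ip{q_j}{q_k}$ for $j\not\sim k$. Put $D=I+\Gamma-Q^TQ$. At every feasible point with finite objective,
\begin{equation}\label{eq:id}
F=F_1+F_2+F_3+F_4+\frac1{4\alpha}\sum_{j,k}(\tau^2-\Gamma_{jk}^2)W_{jk}+\ip QX,
\end{equation}
where
\begin{align*}
F_1&=\tfrac12\tr P-\ip QA+\tfrac12\ip{Q^TQ}{G}, &
F_2&=\tfrac12\ip DG,\\
F_3&=\sum_{j,k}\frac{(\alpha G_{jk}-\Gamma_{jk}W_{jk})^2}{4\alpha W_{jk}}, &
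F_4&=\lambda\|\mP_\Omega(X-A)\|_1-\ip{Q}{X-A}.
\end{align*}
The terms $F_1,F_2,F_3$ are nonnegative and vanish at the planted point. If $F_1=0$, then $A=QG$.
\end{lemma}

\begin{proof}
A finite objective forces $G_{jk}=0$ wherever $W_{jk}=0$. Expanding gives
\begin{align*}
F_1+F_2&=\tfrac12\tr P+\tfrac12\tr G-\ip QA+\tfrac12\ip\Gamma G,\\
F_3&=\sum_{j,k}\frac{\alpha G_{jk}^2}{4W_{jk}}-\tfrac12\ip\Gamma G+\frac1{4\alpha}\sum_{j,k}\Gamma_{jk}^2W_{jk},
\end{align*}
and \eqref{eq:id} follows by addition.

Let $\mathbf M\succeq0$ be the block matrix in \eqref{eq:ccp}, and let $K=(I_n,\,-Q)^T$. Then $F_1=\frac12\tr(K^T\mathbf MK)\ge0$. Equality implies $\mathbf MK=0$, whose lower block reads $A^T=GQ^T$.

By (b), the matrix $Q_\perp=Q^{(\ell)}-H^{(\ell)}$ satisfies $U_\ell^TQ_\perp=0$, $Q_\perp V_\ell=0$ and $\|Q_\perp\|\le1$. Hence
\[
(Q^{(\ell)})^TQ^{(\ell)}=V_\ell\psi(\Sigma_\ell)^2V_\ell^T+Q_\perp^TQ_\perp .
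\]
The matrix $D$ is block diagonal by the choice of $\Gamma$, and its $\ell$th block is $I-V_\ell V_\ell^T-Q_\perp^TQ_\perp\succeq0$. So $F_2\ge0$. Clearly $F_3\ge0$.

At the planted point we have $QG^\star=Y$ and $P^\star=QG^\star Q^T$, so $F_1=0$. Also $DG^\star=0$ and $\alpha G^\star_{jk}=\Gamma_{jk}W^\star_{jk}$, so $F_2=F_3=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

By condition (a), $F_4\ge0$, with equality at $A=Y$. Subtract \eqref{eq:id} at the planted point from \eqref{eq:id} at any feasible point with finite objective. This gives
\[
F-F^\star=\sum_{a=1}^4F_a+\frac1{4\alpha}\sum_{j\not\sim k}(\tau^2-\Gamma_{jk}^2)W_{jk}
+\frac1{4\alpha}\sum_{j\sim k}(\Gamma_{jk}^2-\tau^2)(1-W_{jk}).
\]
In the sum over $j\not\sim k$ we have $W_{jk}\ge0$ and $\tau^2-\Gamma_{jk}^2\ge\gamma$.

For the other sum, write $W_{jk}=\ip{w_j}{w_k}$ with unit vectors $w_j$, so that $1-W_{jk}=\frac12\|w_j-w_k\|_2^2$. Applying \eqref{eq:r} to each coordinate of these vectors gives
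\[
\sum_{j\sim k}\Gamma_{jk}^2(1-W_{jk})\ge r^2\sum_{j\sim k}(1-W_{jk}).
\]
Therefore
\begin{equation}\label{eq:gap}
F-F^\star\ge\sum_{a=1}^4F_a+\frac{\gamma}{4\alpha}\|W-W^\star\|_1.
\end{equation}
A minimizer must have $W=W^\star$ and $F_1=F_3=0$. Then $F_3=0$ gives $G=G^\star$, and $F_1=0$ gives $A=QG^\star=Y$.

Replacing $X$ by $X+\Xi$ changes the objective at every point by at most $\lambda\|\mP_\Omega\Xi\|_1$. A minimizer of the perturbed program thus has $F-F^\star\le2\lambda\|\mP_\Omega\Xi\|_1$ in the unperturbed objective. Now \eqref{eq:gap} gives \eqref{eq:stable}. \qed

\section{Proofs for Missing Data and Random Models}

We write $\lesssim$ for inequality up to an absolute constant, and ``w.h.p.'' for probability at least $1-(nN)^{-b}$. Here $b$ is an absolute constant that can be made as large as we like by increasing the implied constants. We take unions over at most a fixed power of $nN$ such events. Since $nN\ge4$, a large enough $b$ gives the probabilities stated in the theorems.

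We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tro12}. Let $X_k$ be independent centered $d_1\times d_2$ matrices with $\|X_k\|\le a$, and suppose $\|\sum\Ex X_kX_k^T\|\le v$ and $\|\sum\Ex X_k^TX_k\|\le v$. Then
\[
\prob\Big(\Big\|\sum X_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+at/3}\Big).
\]
In dimension at most $(nN)^2$ this gives $\|\sum X_k\|\lesssim\sqrt{v\Lambda}+a\Lambda$ w.h.p. In particular, if $\mathbf S$ is a sum of independent positive semidefinite matrices of norm at most $a$, then w.h.p.
\begin{equation}\label{eq:psd}
\|\mathbf S-\Ex\mathbf S\|\lesssim\sqrt{a\Lambda\|\Ex\mathbf S\|}+a\Lambda.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We have $p\le\theta\le\beta$ and $\nu\ge1/n$. So \eqref{eq:pfixed} implies
\begin{equation}\label{eq:conseq}
\beta\ge\theta\ge c_1\nu\Lambda^2,\qquad \beta n\ge c_1\Lambda,\qquad \beta\sqrt{n\Lambda}\ge\Lambda .
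\end{equation}
Also $\lambda^2\beta=64^2\eta^2/p$. Until the last step we work with one cluster and drop the index $\ell$.

\begin{lemma}\label{lem:conc}
Let $B\in\real^{n\times N_\ell}$ have independent centered entries with $|B_{ij}|\le a$ and $\Ex B_{ij}^2\le a^2\omega$, where $\omega\ge\nu\Lambda$. For fixed $v\in\real^n$ and $j$, w.h.p.
\begin{align}
\|\mP_TB\|_\infty&\lesssim a\sqrt{\omega\nu\Lambda},\label{eq:b1}\\
\|B\|&\lesssim a\sqrt{\omega m\Lambda},\label{eq:b2}\\
|v^T(\mP_{T^\perp}B)e_j|&\lesssim a\big(\sqrt{\omega\Lambda}\,\|v\|_2+\Lambda\|v\|_\infty\big).\label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}
For a fixed matrix $K$, the scalar Bernstein inequality gives, w.h.p.,
\[
|\ip BK|\lesssim a\big(\sqrt{\omega\Lambda}\,\|K\|_F+\Lambda\|K\|_\infty\big).
\]
For \eqref{eq:b1} take $K=\mP_T(e_ie_j^T)$. It has $\|K\|_F^2\le\nu$, and so $\|K\|_\infty\le\nu$ by Cauchy--Schwarz. For \eqref{eq:b3} take $K=(I-UU^T)ve_j^T(I-VV^T)$. It has $\|K\|_F\le\|v\|_2$ and $\|K\|_\infty\le\|v\|_\infty+\sqrt\nu\|v\|_2$. In both cases we finish with $\nu\Lambda\le\omega$.

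Matrix Bernstein gives $\|B\|\lesssim a(\sqrt{\omega m\Lambda}+\Lambda)$. Since $\omega m\ge\nu n\Lambda\ge\Lambda$, this proves \eqref{eq:b2}.
\end{proof}

\paragraph{Step 1: A coupling.}
Let $t_0=\lceil2\Lambda\rceil$, and put
\[
\omega_0=\frac\theta4,\qquad \omega_t=\frac\theta4\max\{2^{-t},\,1/t_0\}\quad(1\le t\le t_0).
\]
Let $\Omega_0,\dots,\Omega_{t_0}$ be independent sets, where $\Omega_t$ contains each entry independently with probability $\omega_t$. Their union $R$ contains each entry with some probability $\theta'\le\sum_t\omega_t\le\theta$.

Fix an entry, suppress its indices, and put $\bar\pi=\max\{\pi^+,\pi^-\}$. Then
\[
2\bar\pi=\pi^++\pi^-+|\pi^+-\pi^-|\le\pi^++\pi^-+\pi^0-\theta\le1-\theta'.
\]
We can therefore define a matrix $E$ with independent entries in $\{-1,0,1\}$, independent of all the $\Omega_t$, by
\[
\prob(E_{ij}=1)=\prob(E_{ij}=-1)=\frac{\bar\pi_{ij}}{1-\theta'}\le2\beta.
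\]

Generate the states from $(R,E)$ and further independent coins, as follows. Entries in $R$ are correct. An entry outside $R$ with $E_{ij}=1$ is high with probability $\pi^+/\bar\pi$, and correct otherwise. An entry outside $R$ with $E_{ij}=-1$ is low with probability $\pi^-/\bar\pi$, and correct otherwise. This gives high and low entries the right probabilities. It has so far made an entry correct with probability $\theta'+|\pi^+-\pi^-|\le\pi^0$. So the remaining event can be divided between correct and missing to give exactly the law in Assumption~\ref{as:main}.

Under this coupling, \emph{any matrix that equals $\lambda E$ outside $R$ and is bounded by $\lambda$ on $R$ satisfies condition (a)}. This holds whatever the sizes of the errors. It remains true when entries are made correct, since a correct entry imposes only the bound $|Q_{ij}|\le\lambda$.

\paragraph{Step 2: Two golfing schemes.}
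Let $E^+=E$, and let $E^-$ be obtained from $E$ by reversing the signs on $R$. The entries of $E$ are symmetric. Hence $(E^-,\Omega_0,\dots,\Omega_{t_0})$ has the same joint law as $(E^+,\Omega_0,\dots,\Omega_{t_0})$, and each of $E^\pm$ is independent of the sets $\Omega_t$.

Fix one of the two signs. Define $B_0=\lambda E^\pm$ and $\Delta_0=H-\mP_TB_0$, and for $1\le t\le t_0$ define
\[
B_t=\omega_t^{-1}\mP_{\Omega_t}\Delta_{t-1}-\Delta_{t-1},\qquad \Delta_t=-\mP_TB_t.
\]
All the $\Delta_t$ lie in $T$. Lemma~\ref{lem:conc} applies to $B_0$ with $a=\lambda$ and $\omega=4\beta$. It gives $\|\mP_TB_0\|_\infty\lesssim\eta\sqrt{\nu\Lambda/p}$, so $\|\Delta_0\|_\infty\le2\eta$ w.h.p. if $c_1$ is large.

Conditionally on $E^\pm,\Omega_1,\dots,\Omega_{t-1}$, the lemma applies to $B_t$ with $a=a_t\coloneqq\|\Delta_{t-1}\|_\infty/\omega_t$ and $\omega=\omega_t$. Indeed $\omega_t\ge\theta/(12\Lambda)\ge c_1\nu\Lambda/12$ by \eqref{eq:conseq}. Thus w.h.p.
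\[
\|\Delta_t\|_\infty\lesssim\|\Delta_{t-1}\|_\infty\sqrt{\nu\Lambda/\omega_t},
\]
and for large $c_1$ this gives $\|\Delta_t\|_\infty\le\|\Delta_{t-1}\|_\infty/4$. It follows that w.h.p.
\begin{equation}\label{eq:at}
\|\Delta_t\|_\infty\le2\eta\,4^{-t},\qquad a_t\le\frac{32\eta}{\theta}\,2^{-t}=2^{-t-1}\lambda\qquad(1\le t\le t_0).
\end{equation}

It remains to remove the last residual. The operator $\mathcal A=\omega_0^{-1}\mP_T\mP_{\Omega_0}\mP_T$ on $T$ has the identity as its mean. It is a sum of independent positive semidefinite operators of norm at most $\nu/\omega_0$. By \eqref{eq:psd}, w.h.p. it is invertible with $\|\mathcal A^{-1}\|\le2$. Put $B_\infty=\omega_0^{-1}\mP_{\Omega_0}\mathcal A^{-1}\Delta_{t_0}$, or $B_\infty=0$ if $\mathcal A$ is singular. Then w.h.p. $\mP_TB_\infty=\Delta_{t_0}$ and
\begin{equation}\label{eq:last}
\|B_\infty\|_F\le\frac8\theta\sqrt{nN}\cdot2\eta\,4^{-t_0}\le\frac{\lambda}{nN}.
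\end{equation}

Define
\[
J^\pm=\sum_{t=1}^{t_0}\omega_t^{-1}\mP_{\Omega_t}\Delta_{t-1}+B_\infty,\qquad Q^\pm=\lambda E^\pm+J^\pm.
\]
The matrix $J^\pm$ is supported on $R$, and $\|J^\pm\|_\infty\le\lambda$ by \eqref{eq:at} and \eqref{eq:last}. The projection of its $t$th summand onto $T$ is $\Delta_{t-1}-\Delta_t$. So $\mP_TJ^\pm=\Delta_0$, and
\begin{equation}\label{eq:Qpm}
\mP_TQ^\pm=H,\qquad Q^\pm-H=\mP_{T^\perp}\Big(\sum_{t=0}^{t_0}B_t+B_\infty\Big).
\end{equation}

\paragraph{Step 3: The local certificate.}
Let $Q=(Q^++Q^-)/2$. The signs on $R$ cancel, so $Q$ equals $\lambda E$ outside $R$ and $(J^++J^-)/2$ on $R$. By Step 1 it satisfies (a).

Apply \eqref{eq:b2} to each $B_t$ in \eqref{eq:Qpm}, conditionally as before. Using \eqref{eq:at}, \eqref{eq:last} and $\omega_t\le\beta$, we get w.h.p.
\[
\|Q-H\|\lesssim\lambda\sqrt{\beta m\Lambda}=64\sqrt{m\eta^2\Lambda/p}.
\]
For large $c_1$ this gives $\|Q-H\|\le1$, so (b) holds too. In the same way, \eqref{eq:b3} shows that for each fixed $v\in\real^n$ and each $j$, w.h.p.
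\begin{equation}\label{eq:test}
|\ip{v}{q_j-h_j}|\lesssim\lambda\big(\sqrt{\beta\Lambda}\,\|v\|_2+\Lambda\|v\|_\infty\big).
\end{equation}

\paragraph{Step 4: Coherence.}
The support of $Q$ lies in $R\cup\operatorname{supp}E$, a set that contains each entry independently with probability at most $5\beta$. Since $\beta n\ge c_1\Lambda$, w.h.p. every column has at most $10\beta n$ nonzero entries. So $v=q_j$ satisfies
\begin{equation}\label{eq:v}
\|v\|_\infty\le\lambda,\qquad \|v\|_2\le\lambda\sqrt{10\beta n}.
\end{equation}
Every column of $H$ satisfies \eqref{eq:v} as well, because $\eta\le\lambda\theta\le\lambda\sqrt\beta$.

Now carry out the construction independently in all clusters. For $j\not\sim k$,
\[
\ip{q_j}{q_k}-\ip{h_j}{h_k}=\ip{h_k}{q_j-h_j}+\ip{q_j}{q_k-h_k}.
\]
The vector $h_k$ is deterministic, and $q_j$ is independent of the construction in the cluster of $k$. So \eqref{eq:test} applies to both terms, after conditioning on $q_j$ in the second. With \eqref{eq:v} and \eqref{eq:conseq}, w.h.p.
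\[
|\ip{q_j}{q_k}-\ip{h_j}{h_k}|\lesssim\lambda^2\big(\beta\sqrt{n\Lambda}+\Lambda\big)\lesssim\frac{\eta^2\sqrt{n\Lambda}}{p}.
\]
The implied constants do not depend on $c_1$. A union bound over $j$ and $k$ therefore gives $\mu(Q)\le\bar\mu$ for large $c_1$. The last claim follows from Theorem~\ref{thm:det}. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}\label{app:rand}

We bound the quantities in Theorem~\ref{thm:fixed}. Since $p\le1$, condition \eqref{eq:prand} gives $\kappa\ge c_3\Lambda^2$ and $d\Lambda^3/n\le c_3^{-2}$. The constant $c_3$ is chosen last, and large. We again drop $\ell$ when treating one cluster.

\paragraph{Singular values and leverage.}
The sum $\sum_{j\in I_\ell}y_jy_j^T$ has mean $\kappa\Pi_\ell$. By \eqref{eq:psd}, w.h.p. the block $Y^{(\ell)}$ has rank $d$ and its squared singular values lie in $[0.99\kappa,1.01\kappa]$. With $\alpha=6/\sqrt\kappa$, the corresponding values of $\psi$ lie in $[1.9,2.1]$. Since $V^Te_j=\Sigma^{-1}U^Ty_j$, we obtain
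\begin{equation}\label{eq:lev}
\frac{0.99}{\kappa}\le\|V^Te_j\|_2^2\le\frac{1.02}{\kappa},\qquad
\|h_j\|_2^2\le\frac5\kappa,\qquad
\nu\le\nu_0\frac{d+\Lambda}{n}+\frac2\kappa .
\end{equation}

\paragraph{Connectivity.}
Let $\Psi_j=y_jy_j^T-\Pi_\ell/d$, so that $\|\Psi_j\|_F\le1$. If $d=1$, then $\Psi_j=0$. If $d\ge2$ and $K$ is a symmetric operator on $S_\ell$, then
\[
\Ex\ip{\Psi_j}{K}^2=\frac{(\tr K)^2+2\|K\|_F^2}{d(d+2)}-\frac{(\tr K)^2}{d^2}\le\frac{\|K\|_F^2}{2d}.
\]
So the operator $K\mapsto\sum_j\ip{\Psi_j}{K}\Psi_j$ has a mean of norm at most $\kappa/2$. By \eqref{eq:psd}, w.h.p. its norm is at most $0.6\kappa$. Equivalently,
\begin{equation}\label{eq:quad}
\Big\|\sum_jx_j\Psi_j\Big\|_F^2\le0.6\,\kappa\,\|x\|_2^2\quad\text{for all }x.
\end{equation}

In \eqref{eq:r} we may assume $\sum_jx_j=0$. The denominator is then $2\kappa d\|x\|_2^2$. With $D_x=\diag(x)$, the numerator is $\|D_x\Gamma_\ell-\Gamma_\ell D_x\|_F^2$. Keep only the two blocks of this commutator that map between the range of $V$ and its complement. The nonzero eigenvalues of $\Gamma_\ell$ exceed $2$, so the numerator is at least
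\[
2\|(I-VV^T)D_x\Gamma_\ell\|_F^2\ge8\|(I-VV^T)D_xV\|_F^2=8\big(\|D_xV\|_F^2-\|V^TD_xV\|_F^2\big).
\]
By \eqref{eq:lev}, $\|D_xV\|_F^2\ge0.99\|x\|_2^2/\kappa$. Because $\sum_jx_j=0$,
\[
V^TD_xV=\Sigma^{-1}U^T\Big(\sum_jx_j\Psi_j\Big)U\Sigma^{-1},
\]
and \eqref{eq:quad} gives $\|V^TD_xV\|_F^2\le0.62\|x\|_2^2/\kappa$. The numerator is therefore at least $2\|x\|_2^2/\kappa$, and
\begin{equation}\label{eq:rbound}
r\ge\frac1{\kappa\sqrt d}=2\tau .
\end{equation}

\paragraph{Entries and coherence of $H$.}
An orthogonal transformation of $S_\ell$ preserves the law of $Y^{(\ell)}$, and it acts on $H^{(\ell)}$ as it acts on $Y^{(\ell)}$. So $u_j=h_j/\|h_j\|_2$ is uniform on the unit sphere of $S_\ell$. These directions are independent across clusters. By concentration on the sphere \cite[Section 5.1]{Ver18}, for each fixed $v$, w.h.p.
\begin{equation}\label{eq:cap}
|\ip{v}{u_j}|\lesssim\|\Pi_\ell v\|_2\min\{1,\sqrt{\Lambda/d}\}.
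\end{equation}
Take $v=e_i$, and use \eqref{eq:subsp} and \eqref{eq:lev}. For a suitable absolute constant $c_4$, w.h.p.
\[
\|H\|_\infty\le\eta\coloneqq\frac{c_4}{64}\sqrt{\frac{\nu_0\Lambda}{\kappa n}}.
\]
With this choice, $64\eta/\theta$ is the value of $\lambda$ in the theorem.

Next let $j\in I_\ell$ and $k\in I_{\ell'}$, with $\ell\ne\ell'$. Apply \eqref{eq:cap} to $u_k$ and each vector of a fixed orthonormal basis of $S_\ell$. This gives $\|\Pi_\ell u_k\|_2\lesssim\sqrt{\Lambda/d}\,\|\Pi_\ell\Pi_{\ell'}\|_F$. Then condition on $u_k$ and apply \eqref{eq:cap} to $u_j$. We find that w.h.p.
\[
|\ip{h_j}{h_k}|\lesssim\frac{\Lambda}{\kappa d}\|\Pi_\ell\Pi_{\ell'}\|_F\le\frac{c_2}{\kappa\sqrt d}.
\]
So $\mu(H)\le\tau/4$ if $c_2$ is small enough.

\paragraph{Applying Theorem~\ref{thm:fixed}.}
Condition on a matrix $Y$ that satisfies the bounds above. Since $d+\Lambda\le2d\Lambda$ and $m=\max\{n,\kappa d\}$,
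\[
\nu\Lambda^2+m\eta^2\Lambda\lesssim\nu_0\Big(\frac{d\Lambda^3}{n}+\frac{\Lambda^2}{\kappa}\Big),
\qquad
\frac{\eta^2\sqrt{n\Lambda}}{p}\lesssim\frac{\tau\nu_0}{p}\sqrt{\frac{d\Lambda^3}{n}} .
\]
For large $c_3$, condition \eqref{eq:prand} therefore implies both \eqref{eq:pfixed} and $\bar\mu\le\tau/2$. Together with \eqref{eq:rbound}, this proves exact recovery.

It also gives $\gamma\ge3\tau^2/4$. Substituting this, $\|\mP_\Omega\Xi\|_1\le N\sqrt n\,\delta$ and $\|W^\star\|_1=\kappa dN$ into \eqref{eq:stable} proves \eqref{eq:noise}.

\paragraph{Random subspaces.}
If $S_\ell$ is uniform and $v$ is a fixed unit vector, concentration on the sphere gives $\|\Pi_\ell v\|_2^2\lesssim(d+\Lambda)/n$ w.h.p. Taking $v=e_i$ proves the first condition in \eqref{eq:subsp}, with an absolute constant $\nu_0$. Conditioning on $S_{\ell'}$ and letting $v$ run through an orthonormal basis of it gives
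\[
\frac{\|\Pi_\ell\Pi_{\ell'}\|_F^2}{d}\lesssim\frac{d\Lambda}{n}\le\frac1{c_3^2\Lambda^2}.
\]
For large $c_3$ this is the second condition. \qed

\section{Proofs of the Negative Results}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Part (i).}
A given row of a given block has on average at most $d/2$ observed entries. By Markov's inequality, it has fewer than $d$ with probability at least $1/2$. These $nL$ events are independent. If one of them occurs, some nonzero vector in the row space of that block vanishes at all the observed positions of that row. Adding this vector to the row gives $Y'$.

\paragraph{Part (ii).}
Put $\varepsilon=\frac16\min\{\sqrt{d/n},Ld/n\}$ and $\sigma_0^2=\kappa/2$, and let $g_0$ attain the infimum in \eqref{eq:phi} at $\sigma_0$. Write $F_0=\tau^2\kappa dN/(4\alpha)$.

Lemma~\ref{lem:id} with $Q=H$ shows that the planted point is optimal among the points with $(A,W)=(Y,W^\star)$. Its value is $F_0$ plus the sum of $\phi$ over the $Ld$ nonzero singular values of the blocks. Since $\phi$ is increasing,
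\begin{equation}\label{eq:plantedlower}
F^\star\ge F_0+Ld\Big(\frac{\sigma_0^2}{2g_0}+\frac{g_0}{2}+\frac{\alpha g_0^2}{4}\Big).
\end{equation}

We now give a better feasible point. Let $A=\mP_\Omega Y$, and let $\Pi$ be the projection onto its row space, which has rank at most $n$. Set
\[
g=4\varepsilon g_0,\qquad G=g\Pi,\qquad P=AA^T/g,\qquad W=(1-t)I+t\mathbf 1\mathbf 1^T,\qquad t=\frac{\kappa d-1}{N-1}.
\]
The entries of $W$ sum to $\kappa dN$, and each is at least $t\ge1/(2L)$. The loss term is zero, and $\|A\|_F^2\le\varepsilon N=2\varepsilon Ld\sigma_0^2$. Hence
\[
F\le F_0+\frac{\|A\|_F^2}{2g}+\frac{ng}{2}+\frac{\alpha}{4}\cdot2Lng^2
\le F_0+Ld\Big(\frac{\sigma_0^2}{4g_0}+\frac{g_0}{3}+\frac89\cdot\frac{\alpha g_0^2}{4}\Big).
\]
This is strictly smaller than the right side of \eqref{eq:plantedlower}. \qed

\subsection{Proof of Proposition~\ref{prop:ssc}}

Both programs separate over the columns of $C$. Suppose an optimal column $c$, indexed by a point of $I_1$, is nonzero and supported in $I_1$. Its residual is $e=X^{(1)}u$ for some $u\ne0$. Choose $k$ with $|u_k|=\|u\|_\infty$. Since $\|Y^{(1)}u\|_\infty\le n|u_k|$, we have $|e_{i_k}|\ge6n|u_k|$ and $\|e\|_\infty\le8n|u_k|$.

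By optimality, the loss has a subgradient $v$ at $e$ such that $|\ip{x_j}{v}|\le1$ for every other column $x_j$, with equality on the support of $c$. For the squared loss, $v=\lambda e$. For the $\ell_1$ loss, $|v_{i_k}|=\lambda=\|v\|_\infty$. In both cases $|v_{i_k}|\ge\frac34\|v\|_\infty>0$.

Every column $x$ in $I_1$ satisfies $|\ip xv|\le(7n+\sqrt n)\|v\|_\infty$. Equality on the support of $c$ thus gives $8n\|v\|_\infty\ge1$. But the $k$th column $x'$ in $I_2$ satisfies
\[
|\ip{x'}{v}|\ge\Big(\frac34\cdot14n-\sqrt n\Big)\|v\|_\infty>8n\|v\|_\infty\ge1,
\]
which is a contradiction. \qed

\end{document}
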